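# Exact Supremum Norm Contraction Rates for Tensor-Product Spline Priors with Learned Numbers of Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multivariate regression, a Gaussian tensor-product B-spline prior attains the minimax $L_\infty$-rates for the regression function and its derivatives if the number of knots in each direction is matched to the smoothness. We find the exact rates, including logarithmic factors, when these numbers are given a prior or are chosen by marginal likelihood. Write the squared minimax rate over an anisotropic Hölder ball as $(\log n/n)^{\beta}$. With two or more covariates, the squared $L_\infty$-contraction rate is exactly $(\log n/n)^{\beta^2}$. Independent covariates give a second, slightly better exponent, and a common number of knots in all directions gives a third. With dependent covariates, the posterior for a partial derivative can diverge, even in $L_2$. Along subsequences, these failures occur for a generic regression function and a generic continuous design density. We also find the exact order of the inflation that credible bands need for uniform coverage.

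## 1. Introduction

Suppose that we observe independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i$ has density $g$ on $[0,1]^d$ and the error variance is unknown. Yoo and Ghosal [17] expanded $f$ in tensor products of B-splines and gave the coefficients a normal prior. Let the true function have smoothness $\alpha_k$ in direction $k$, and put
$$s=\sum_{k=1}^d\alpha_k^{-1},\qquad \lambda=\frac{\log n}{n},\qquad \delta_n=\lambda^{1/(2+s)}.$$
They showed that about $\delta_n^{-1/\alpha_k}$ knots in direction $k$ give the minimax $L_\infty$-rate $\delta_n$. They also observed that this one choice serves all the partial derivatives at once.

In practice the numbers of knots must be learned. The simulation section of [17] names the posterior mode as the natural Bayesian choice and reports that it nearly agrees with cross-validation. It also reports zero pointwise coverage at a cusp, which is tentatively attributed to oversmoothing in a limited sample. We ask what becomes of the $L_\infty$-rate, the derivatives and the credible bands when the $d$ numbers of knots are learned in this way.

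Under $L_2$-loss, learning them costs at most a logarithmic factor; see de Jonge and van Zanten [7], Shen and Ghosal [15], and the general theory of Rousseau and Szabó [13]. Optimal $L_\infty$-rates were obtained for known smoothness in [4, 9]. Adaptive ones were obtained with spike-and-slab priors by Hoffmann, Rousseau and Schmidt-Hieber [10] and, in the anisotropic case, by Yoo, Rivoirard and Rousseau [18].

Random truncation is known to suit local losses poorly. Arbel, Gayraud and Rousseau [1] proved this for pointwise risk over Sobolev balls. Yoo and van der Vaart [19] replaced the marginal likelihood by a Lepski-type rule because the former targets the $L_2$-optimal dimension. The closest result to ours is Theorem 5 of Castillo and Ročková [5]. It gives the $L_\infty$ lower bound $\lambda^{\alpha/(2\alpha+2)}$ for flat dyadic trees in the univariate white noise model. We know of no matching upper bound, and of no exact rate when each direction has its own resolution.

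We show that the exact $L_\infty$-rate is $\lambda$ raised to the following exponent.

| Numbers of knots | Exponent | $d=3,\ \alpha_k=2$ | $d=10,\ \alpha_k=2$ |
|---|---|---|---|
| matched to the smoothness [17] | $1/(2+s)$ | $2/7$ | $1/7$ |
| one common number learned (isotropic case) | $1/(2+2s)$ | $1/5$ | $1/12$ |
| all learned, independent covariates | $2/\{(2+s)^2-s/\max_k\alpha_k\}$ | $4/23$ | $4/93$ |
| all learned, general design, $d\ge2$ | $2/(2+s)^2$ | $8/49$ | $2/49$ |

For $d=1$, the second and third rows both reduce to the exponent in [5]. The last row is what the familiar interpolation between the $L_2$-norm and the Hölder norm would give, so that crude bound is sharp here. At fixed smoothness, the last two exponents decay like $d^{-2}$ rather than $d^{-1}$.

Two multivariate effects are responsible. First, a knot in one direction costs as many parameters as there are cells in all the other directions. Faint oscillations in $d-1$ covariates can therefore make it too expensive to resolve a tall spike in the remaining one. Second, dependence between covariates can make an oscillation of $f$ look like a much faster oscillation in a single covariate. The marginal likelihood then spends its knots on that covariate.

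The second effect also destroys the automatic adaptation to derivatives, the plug-in property of [17] that was studied further in [12]. For twice differentiable functions of three variables, the $L_2$-error of the gradient can grow like $(n/\log n)^{1/7}$.

Section 2 lists our assumptions and Section 3 defines the prior. Contraction rates are stated in Section 4, and the result on credible bands in Section 5. Section 6 contains the proofs, which use the spline lemmas of the Appendix.

## 2. Assumptions and preliminaries

Fix $\alpha\in\mathbb N^d$ and put $w_k=1/\alpha_k$. For $r\in\mathbb N_0^d$, let $D^r=\partial_1^{r_1}\cdots\partial_d^{r_d}$ and $\langle r\rangle=\sum_kr_kw_k$. For $N\in\mathbb N^d$, let $|N|=\prod_kN_k$. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]^d$, while $\|\cdot\|_g$ and $\langle\cdot,\cdot\rangle_g$ refer to $L_2(g)$. The Euclidean norm is $\|\cdot\|$.

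**Definition 2.1.** Fix $R>0$ and $\kappa>1$. The anisotropic Hölder ball $\mathcal H$ consists of the continuous functions whose weak derivatives satisfy
$$\|f\|_\alpha:=\|f\|_\infty+\sum_{k=1}^d\|\partial_k^{\alpha_k}f\|_\infty\le R.$$
The class $\mathcal G$ consists of the probability densities with $\kappa^{-1}\le g\le\kappa$.

This is the usual anisotropic ball. Remark 4.8 discusses the stronger norm used in [17].

**Assumption 1.** Under $\mathrm P_0$, the $X_i$ are i.i.d. with density $g\in\mathcal G$, and $Y_i=f_0(X_i)+\varepsilon_i$ with $f_0\in\mathcal H$. The errors are independent of the covariates and are i.i.d. from a fixed sub-Gaussian law with mean zero and positive variance.

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $N$, $f_0$ or $g$. Inequalities are asserted for all large $n$. With $\Gamma_k=\{(2+s)^2-sw_k\}/2$, the three new rates are
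$$\nu_n=\lambda^{1/(2+2s)},\qquad \zeta_n=\lambda^{1/\max_k\Gamma_k},\qquad \xi_n=\lambda^{2/(2+s)^2}.$$
For $d\ge2$ we have $\delta_n\ll\nu_n\ll\zeta_n\ll\xi_n$.

## 3. Prior and posterior conjugacy

Fix spline orders $q_k>\alpha_k$. Let $S_N$ be the tensor-product spline space of these orders with simple knots $i/N_k$, $0<i<N_k$, in direction $k$. Its B-spline basis $\mathbf b_N$ has $\prod_k(N_k+q_k-1)\asymp|N|$ elements. If every $N_k$ divides $M_k$, then $S_N\subset S_M$.

Given $N$, we use the prior of [17]:
$$f=\mathbf b_N^T\theta,\qquad \theta\mid N,\sigma\sim \mathrm N(\eta,\sigma^2\Omega),\qquad \sigma^2\sim\mathrm{IG}(\beta_1/2,\beta_2/2).$$
Here $\|\eta\|_\infty\le C$ and $cI\le\Omega\le CI$. The matrix $\Omega^{-1}$ is banded, meaning that its entries vanish when the two multi-indices differ by more than a fixed amount. We give $N$ any probability mass function $\pi$ on
$$\mathcal N=\{N\in\mathbb N^d:|N|\le n/(\log n)^2\}\quad\text{such that}\quad \pi(N)\ge e^{-C|N|\log n}.$$
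Uniform, truncated geometric and truncated Poisson priors are examples. When $\alpha_1=\dots=\alpha_d$, we also consider the *tied prior*, for which $\mathcal N$ is restricted to $N_1=\dots=N_d$.

Let $B$ have rows $\mathbf b_N(X_i)^T$, and put $H=B^TB+\Omega^{-1}$. Given $N$ and $\sigma$, the posterior of $\theta$ is $\mathrm N(\tilde\theta,\sigma^2H^{-1})$ with $\tilde\theta=H^{-1}(B^TY+\Omega^{-1}\eta)$. Define
$$Q_N=\min_\theta\{\|Y-B\theta\|^2+(\theta-\eta)^T\Omega^{-1}(\theta-\eta)\}.$$
Given $N$, the posterior of $\sigma^2$ is $\mathrm{IG}((\beta_1+n)/2,(\beta_2+Q_N)/2)$. The posterior probability of $N$ is proportional to
$$\pi(N)\det(I+\Omega B^TB)^{-1/2}(\beta_2+Q_N)^{-(n+\beta_1)/2}.\tag{3.1}$$

The empirical Bayes posterior plugs in a maximizer $\hat N$ of (3.1) with $\beta_1=\beta_2=0$, together with $\hat\sigma^2=Q_{\hat N}/n$. For uniform $\pi$, this is maximum marginal likelihood. We write $\Pi_n$ for either posterior.

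## 4. Posterior contraction rates

Let $P_N$ be the $L_2(g)$-projection onto $S_N$, and put
$$e_N=f_0-P_Nf_0,\qquad h_N=\inf_{u\in S_N}\|f_0-u\|_\infty.$$
The first step reduces the problem to a deterministic one.

**Proposition 4.1.** *There are constants $a,b,C_0>0$ with the following property. Let $\mathcal A_n=\mathcal A_n(f_0,g)$ be the set of $N\in\mathcal N$ such that*
$$\|e_N\|_g^2+a\lambda|N|\le\|e_M\|_g^2+b\lambda|M|+b\sqrt\lambda\,\|e_N-e_M\|_g\quad\text{for all }M\in\mathcal N.\tag{4.1}$$
*Then, uniformly over $\mathcal H\times\mathcal G$, the expected posterior probability of the event*
$$N\in\mathcal A_n,\qquad \|f-P_Nf_0\|_\infty^2\le C_0\lambda|N|,\qquad \|f-P_Nf_0\|_2^2\le C_0(|N|/n+\lambda)\tag{4.2}$$
*tends to one. This also holds for the tied prior.*

The last term of (4.1) is at most $\frac12\|e_N\|_g^2+\frac12\|e_M\|_g^2+b^2\lambda$. Hence every $N\in\mathcal A_n$ satisfies an oracle inequality of the kind familiar from [2, 13]:
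$$\|e_N\|_g^2+\lambda|N|\lesssim\min_{M\in\mathcal N}\{\|e_M\|_g^2+\lambda|M|\}\lesssim\delta_n^2.\tag{4.3}$$
For the last bound, take $M_k=\lceil\delta_n^{-w_k}\rceil$ in Lemma A.1(b). In particular, the posterior contracts in $L_2$ at rate $\delta_n$. To find the exact $L_\infty$-rates we need the finer inequality (4.1), in which the two approximation errors have the same coefficient.

We call $t_n$ the *exact rate* for a loss $\mathcal L(f,f_0)$ over a set of pairs $(f_0,g)$ if there are $c,C>0$ such that, with suprema over that set,
$$\sup \mathrm E_0\Pi_n(\mathcal L>Ct_n)\to0\qquad\text{and}\qquad\sup \mathrm E_0\Pi_n(\mathcal L>ct_n)\to1.$$

**Theorem 4.2 (General designs).** *If $d\ge2$, the exact rate for $\|f-f_0\|_\infty$ over $\mathcal H\times\mathcal G$ is $\xi_n$.*

This holds however close $\kappa$ is to one. With $\beta=2/(2+s)$ we have $\delta_n^2=\lambda^\beta$ and $\xi_n^2=\lambda^{\beta^2}$.

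**Theorem 4.3 (Independent covariates).** *Let $d\ge1$ and $\langle r\rangle<1$, and let $g\in\mathcal G$ be a product density. The exact rate for $\|D^rf-D^rf_0\|_\infty$ over $\mathcal H\times\{g\}$ is $\zeta_n^{1-\langle r\rangle}$. The lower bound holds for every $g\in\mathcal G$.*

**Theorem 4.4 (A common number of knots).** *Let $\alpha_1=\dots=\alpha_d$. For the tied prior and every $g\in\mathcal G$, the exact rate for $\|f-f_0\|_\infty$ over $\mathcal H\times\{g\}$ is $\nu_n$. The upper bound is uniform in $g$.*

Thus, on an isotropic ball with $d\ge2$, merely allowing the prior to be anisotropic costs a power of $n$, even under the uniform design.

**Theorem 4.5 (Derivatives under dependence).** *Let $d\ge2$, and let $r$ be an integer with $1\le r<\alpha_k$. The exact rate for $\|\partial_k^rf-\partial_k^rf_0\|_2$ over $\mathcal H\times\mathcal G$ is $\delta_n^{1-rs}$. In particular, the posterior is uniformly consistent for this loss if and only if $rs<1$. For product densities, it contracts at rate $\delta_n^{1-rw_k}$.*

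The least favorable pairs in these theorems depend on $n$, but the failures also occur for fixed pairs. Let $\mathcal G_c$ be the set of continuous densities in $\mathcal G$. Both $\mathcal H$ and $\mathcal G_c$ are complete in the supremum metric. A property is *generic* if it holds on a dense $G_\delta$ set.

**Corollary 4.6.** *Let $t_n\downarrow0$.*

*(a) For each $g\in\mathcal G$, a generic $f_0\in\mathcal H$ satisfies $\limsup_n\mathrm E_0\Pi_n(\|f-f_0\|_\infty>t_n\zeta_n)=1$.*

*(b) If $d\ge2$, a generic pair in $\mathcal H\times\mathcal G_c$ satisfies $\limsup_n\mathrm E_0\Pi_n(\|f-f_0\|_\infty>t_n\xi_n)=1$.*

*(c) If $rs>1$ in Theorem 4.5, a generic pair satisfies $\limsup_n\mathrm E_0\Pi_n(\|\partial_k^rf\|_2>\log n)=1$.*

**Remark 4.7.** These designs do no harm when $N_k\asymp\delta_n^{-w_k}$ is fixed in advance. The last two bounds in (4.2) then still hold, so $\|f-f_0\|_\infty\lesssim\delta_n$. Comparing $f$ with the Lebesgue projection of $f_0$ and using Lemma A.1 gives the rates $\delta_n^{1-\langle r\rangle}$ of [17], uniformly over $\mathcal H\times\mathcal G$. The whole loss comes from learning $N$.

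**Remark 4.8.** The norm in Definition 2.1 of [17] bounds further mixed derivatives, so its ball is contained in a multiple of $\mathcal H$. Our upper bounds apply to that ball, but we do not claim that they are exact on it. A polynomial loss does persist there. In the lower bound for Theorem 4.3, let the spike depend on $x_k$ alone, so that $V=h^{2+w_k}$. The true function is then additive, and its mixed derivatives vanish. The same proof gives the lower bound $\lambda^{1/\Gamma}$ with $\Gamma=2+s+w_k(2+s-w_k)/2>2+s$.

## 5. Credible bands for $f$

Fix $\gamma\in(0,1)$. Let $\tilde f$ be the empirical Bayes posterior mean, and let $R_{n,\gamma}$ be the $(1-\gamma)$-quantile of $\|f-\tilde f\|_\infty$ under that posterior. The inflated band of [17], computed at $\hat N$, is
$$\mathcal C_n=\{f:\|f-\tilde f\|_\infty\le\rho_nR_{n,\gamma}\}.$$
When the smoothness is known, any $\rho_n\to\infty$ gives coverage tending to one [17, Theorem 5.3].

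**Theorem 5.1.** *Let $d\ge1$. There are $c,C>0$ such that the following hold.*

*(a) If $\rho_n\ge C\sqrt n\,\nu_n$, then $\inf_{\mathcal H\times\mathcal G}\mathrm P_0(f_0\in\mathcal C_n)\to1$.*

*(b) If $\rho_n\le c\sqrt n\,\nu_n$, then $\inf_{f_0\in\mathcal H}\mathrm P_0(f_0\in\mathcal C_n)\to0$ for every $g\in\mathcal G$.*

The critical inflation is therefore of order $n^{s/(2+2s)}(\log n)^{1/(2+2s)}$.

## 6. Proofs

**Proof of Proposition 4.1.** Write $P_Nf_0=\mathbf b_N^T\theta_N$, $Z=Y-B\theta_N$ and $T_N=\|Z\|^2$. By Lemma A.1, $\|\theta_N\|_\infty$ and $\|e_N\|_\infty$ are bounded. Hence the variables $Z_i=\varepsilon_i+e_N(X_i)$ are uniformly sub-Gaussian. They satisfy $\mathrm E_0\mathbf b_N(X_i)Z_i=0$.

For fixed $N,M\in\mathcal N$, each of the following fails with probability $O(n^{-5})$:
$$c\frac n{|N|}I\le B^TB\le C\frac n{|N|}I,\qquad T_N\asymp n,\tag{6.1}$$
$$\|B^TZ\|_\infty^2\lesssim\frac{n\log n}{|N|},\qquad \|B^TZ\|^2\lesssim\frac n{|N|}(|N|+\log n),\tag{6.2}$$
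$$\big|T_N-T_M-n(\|e_N\|_g^2-\|e_M\|_g^2)\big|\lesssim\sqrt{n\log n}\,\|e_N-e_M\|_g+\log n.\tag{6.3}$$

The matrix bound is the matrix Chernoff inequality [16, Theorem 1.1]. It applies because $\|\mathbf b_N(x)\|\le1$ and the eigenvalues of $\mathrm E_0B^TB$ are of order $n/|N|\ge(\log n)^2$.

The bounds on $T_N$, on $\|B^TZ\|_\infty$ and in (6.3) follow from Bernstein's inequality [3, Theorem 2.10]. Indeed, the $j$th absolute moments of the summands, $j\ge2$, are at most $C^jj!$ times $1$, $|N|^{-1}$ and $\|e_N-e_M\|_g^2$, respectively.

For the Euclidean bound in (6.2), split $Z$ into its two parts. Given covariates satisfying the matrix bound, a union bound over a $1/2$-net of the unit sphere gives the claim for $B^T\varepsilon$. The norm of the other part is
$$\sup_{\|v\|=1}\sum_iv^T\mathbf b_N(X_i)e_N(X_i).$$
Its expectation is $O(\sqrt n)$, and its summands are centered and bounded, with variance $O(|N|^{-1})$. Bousquet's inequality [3, Theorem 12.5] bounds it by a multiple of $\sqrt n+\sqrt{n\log n/|N|}+\log n$, as required.

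Since $\#\mathcal N\le n(1+\log n)^{d-1}\le n^2$, the bounds (6.1)–(6.3) hold for all $N$ and $M$ with probability $1-O(n^{-1})$. We work on this event.

In the definition of $Q_N$, dropping the prior term gives a lower bound and substituting $\theta_N$ gives an upper bound:
$$T_N-Z^TB(B^TB)^{-1}B^TZ\le Q_N\le T_N+C|N|.$$
Hence $|Q_N-T_N|\lesssim|N|+\log n$ and $Q_N\asymp n$. Also, $\log\det(I+\Omega B^TB)\asymp|N|\log(n/|N|)$.

Consider any $N$ whose weight (3.1) is at least $n^{-3}$ times the largest weight. These $N$ carry posterior mass at least $1-n^{-1}$, and in the empirical Bayes case $\hat N$ is one of them. For every $M\in\mathcal N$,
$$(n+\beta_1)\log\frac{\beta_2+Q_N}{\beta_2+Q_M}\le C|M|\log n-c|N|\log(n/|N|).$$
By the mean value theorem, the left side is $Q_N-Q_M$ times a factor bounded away from zero and infinity. Since $\log(n/|N|)\to\infty$ uniformly on $\mathcal N$, the error in replacing $Q$ by $T$ can be absorbed. This gives
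$$T_N-T_M+c|N|\log(n/|N|)\le C|M|\log n.$$
By (6.3), we obtain (4.1) with $cn^{-1}|N|\log(n/|N|)$ in place of $a\lambda|N|$. The argument for (4.3) now gives $|N|\lesssim n\delta_n^2$. Therefore $\log(n/|N|)\gtrsim\log n$, and (4.1) follows.

Finally,
$$\tilde\theta-\theta_N=H^{-1}\{B^TZ+\Omega^{-1}(\eta-\theta_N)\}.$$
By (6.1) and (A.1), the $\ell_2$ and $\ell_\infty$ operator norms of $H^{-1}$ are $O(|N|/n)$. Both operator norms of $\Omega^{-1}$ are bounded. Thus (6.2) yields
$$\|\tilde\theta-\theta_N\|_\infty^2\lesssim\lambda|N|,\qquad\|\tilde\theta-\theta_N\|^2\lesssim|N|(|N|/n+\lambda).\tag{6.4}$$
Since $Q_N\asymp n$, we have $\sigma\le C$ with posterior probability tending to one, uniformly in $N$. Normal and chi-square tail bounds then give the same two estimates for $\theta-\tilde\theta$. Lemma A.1(a) converts them into (4.2). $\square$

From now on we work on the event (4.2). On it, Lemma A.1(b) and (4.3) give
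$$h_N\le\|f-f_0\|_\infty\lesssim h_N+\delta_n.\tag{6.5}$$

The lower bounds perturb a fixed spline $p\in S_{(m,\dots,m)}$ with $\|p\|_\alpha<R$. The theorems need only $p=0$ and $m=1$, and the general case is used for Corollary 4.6. Let $\psi(y)=\exp\{-1/(1-4y^2)\}$ for $|y|<1/2$, and $\psi(y)=0$ otherwise. For $0<t\le\varsigma$, define
$$\ell_j(t)=\lceil(\varsigma/t)^{w_j}\rceil,\qquad \chi_{j,t}(x)=\cos(2\pi\ell_j(t)x_j),\qquad \psi_t(x)=t\prod_j\psi\big(\ell_j(t)(x_j-\tfrac12)\big).$$
The functions $t\chi_{j,t}$, $t\prod_j\chi_{j,t}$ and $\psi_t$ have $\|\cdot\|_\alpha$-norm $O(\varsigma)$. We fix $\varsigma$ so small that $p$ plus any $d+1$ of them lies in $\mathcal H$. Then
$$\|\psi_t\|_1\asymp t^{1+s},\qquad\|\psi_t\|_2^2\asymp t^{2+s}.$$
In the lower bounds, constants may depend on $p$ and $m$. They do not depend on a tuning constant $K$ or $\mu_i$ until it has been fixed.

**Proof of Theorem 4.2.** Lemma A.2 with $\varphi=f_0$, together with (4.3), gives $h_N^{2+s}\lesssim\delta_n^2$. Thus $h_N\lesssim\xi_n$, and (6.5) gives the upper bound.

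For the lower bound, fix a $C^1$ density $g_0$ and $\tau>0$ with $\kappa^{-1}+\tau\le g_0\le\kappa-\tau$. Constants may also depend on these. For small $\mu_1,\mu_2,\mu_3\in(0,1)$, put
$$A=\mu_1\delta_n,\qquad\omega=\mu_2A^2/\lambda,\qquad h^{2+s}=\mu_3^2A^2,\qquad\chi=\prod_j\chi_{j,A},$$
$$u=A\chi+\psi_h,\qquad f_0=p+u,\qquad g=g_0+\tau\chi\cos(\omega x_1).\tag{6.6}$$
The perturbation of $g_0$ integrates to zero in $x_2$, so $g\in\mathcal G_c$. Also $\|u\|_g\lesssim A$. For fixed $\mu_i$ we have $h\asymp\xi_n$ and $\omega\asymp\delta_n^{-s}$. Since $d\ge2$, it follows that $\omega/\ell_1(A)\to\infty$.

*Step 1: knots in direction 1 alone explain a fixed fraction of $u$.* Lemma A.4, applied in $x_2$, gives $\int\chi\cos(\omega x_1)g_0\to0$. Moreover, $\int\chi^2\cos^2(\omega x_1)\to2^{-d-1}$. With $c_1=2^{-d-4}\tau$, we get
$$\langle u,\cos(\omega x_1)\rangle_g=\{8c_1+o(1)+O(\mu_3)\}A.$$
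Let $M=(m\lceil K\omega\rceil,m,\dots,m)$, which lies in $\mathcal N$. By Lemma A.1(b), some $v\in S_M$ is uniformly within $C/K$ of $\cos(\omega x_1)$. Fix $K$ large. For all small $\mu_3$, we then have $\|v\|_g\le2$ and $\langle u,v\rangle_g\ge4c_1A$. As $p\in S_M$,
$$\|e_M\|_g^2\le\|u\|_g^2-4c_1^2A^2.$$
Fix $\mu_2$ so small that $b\lambda|M|\le c_1^2A^2$.

*Step 2: every $N\in\mathcal A_n$ also explains a fixed fraction.* By (4.3),
$$\|e_N\|_g^2+\lambda|N|\lesssim A^2.\tag{6.7}$$
The last term in (4.1) is thus $O(\sqrt\lambda A)=o(A^2)$, and so $\|e_N\|_g^2\le\|u\|_g^2-2c_1^2A^2$. Put $z=P_Nf_0-p\in S_{mN}$. Since $e_N=u-z$, we obtain $\|z\|_2\lesssim A$ and
$$c_1^2A^2\le\langle u,z\rangle_g=A\int\chi zg_0+\tau A\int\vartheta z+\langle\psi_h,z\rangle_g,\qquad\vartheta:=\chi^2\cos(\omega x_1).\tag{6.8}$$

*Step 3: this forces the knots into direction 1.* The last term in (6.8) is $O(\mu_3A^2)$. By (6.7),
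$$\prod_j\frac{N_j}{\ell_j(A)}\lesssim\frac{A^{2+s}}\lambda=\mu_1^{2+s}.$$
Apply Lemma A.4 in the direction with the smallest ratio. It shows that the first term on the right of (6.8) is $O(\mu_1^{(2+s)/d}A^2)$. Fixing $\mu_1$ and $\mu_3$ small enough, we conclude that
$$\int\vartheta z\gtrsim A.\tag{6.9}$$

As a function of $x_1$, $\vartheta$ is a combination of cosines with frequencies $\omega$ and $\omega\pm4\pi\ell_1(A)$. By Lemma A.4,
$$\Big|\int\vartheta v\Big|\lesssim\frac L\omega\|v\|_2\qquad\text{for }v\in\mathcal P_{1,L},\tag{6.10}$$
where $\mathcal P_{1,L}$ is the class of piecewise polynomials defined in the Appendix. Taking $v=z$ and $L=mN_1$ gives $N_1\gtrsim\omega$. But $|N|\lesssim\omega$ by (6.7), so $N_2,\dots,N_d$ are bounded.

Lemma A.5, applied in direction 2, now shows that every $f\in S_N$ satisfies
$$\|f-f_0\|_\infty\ge\|f-p-\psi_h\|_\infty-A\ge ch-A\gtrsim\xi_n.\qquad\square$$

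**Proof of Theorem 4.3.** With $V=h^{2+s}$, both bounds rest on the identity
$$h^{-w_k}V^{-(s-w_k)/2}=Vh^{-\Gamma_k}.\tag{6.11}$$

*Upper bound for $r=0$.* Let $N\in\mathcal A_n$ and $h=h_N$. We may assume that $h\ge\zeta_n$. By Lemma A.1(b), $N_k\lesssim h^{-w_k}$ for some $k$. For a large constant $K$, put
$$L_k=\lceil Kh^{-w_k}\rceil,\qquad L_j=\lceil KV^{-w_j/2}\rceil\quad(j\ne k).$$
We first refine $N$ and then remove surplus knots. Let $N'_j$ be the least multiple of $N_j$ that is at least $L_j$. Let $M_j=L_j$ if $j\ne k$ and $N_j>L_j$, and let $M_j=N_j'$ otherwise.

Since $h\le R$, we have $\|e_{N'}\|_\infty\lesssim h/K$. Put $\Delta=\|P_{N'}f_0-P_Nf_0\|_g$. For large $K$, the inclusion $S_N\subset S_{N'}$ and Lemma A.2 with $\varphi=P_{N'}f_0$ give
$$\|e_N\|_g^2-\|e_{N'}\|_g^2=\Delta^2\ge cV,$$
where $c$ does not depend on $K$. By Lemma A.3,
$$\|e_M\|_g^2-\|e_{N'}\|_g^2\lesssim V/K^2,\qquad\|e_M-e_{N'}\|_g^2\lesssim V/K^2.$$
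Fix $K$ so large that $\|e_N\|_g^2-\|e_M\|_g^2\ge\Delta^2/2$ and $\|e_N-e_M\|_g\le2\Delta$.

By (6.11), $|M|\lesssim Vh^{-\Gamma_k}$. This is a negative power of $h$, and hence is at most $\zeta_n^{2+s}/\lambda$. So $M\in\mathcal N$, and (4.1) gives $\Delta^2\lesssim\lambda|M|$. Therefore $V\lesssim\lambda Vh^{-\Gamma_k}$, that is, $h\lesssim\lambda^{1/\Gamma_k}\le\zeta_n$. Now use (6.5).

*Upper bound for derivatives.* Lemma A.1(c) and (d), with $t=\zeta_n$, give $\|D^re_N\|_\infty\lesssim\zeta_n^{1-\langle r\rangle}$. We claim that
$$N_j\lesssim(\lambda|N|)^{-w_j/2}\qquad\text{for every }j.\tag{6.12}$$
Put $K'=\lceil2b/a\rceil$. If $N_j<K'$, the claim follows from (4.3). Otherwise, obtain $M$ from $N$ by replacing $N_j$ with $\lfloor N_j/K'\rfloor$. Then (4.1) and Lemma A.3 give
$$\tfrac12a\lambda|N|\lesssim N_j^{-2\alpha_j}+\sqrt\lambda\,N_j^{-\alpha_j},$$
which implies (6.12). By Lemma A.1(a), (4.2) and (4.3),
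$$\|D^r(f-P_Nf_0)\|_\infty\lesssim(\lambda|N|)^{(1-\langle r\rangle)/2}\lesssim\delta_n^{1-\langle r\rangle}.\tag{6.13}$$
This completes the upper bound.

*Lower bound.* Let $g\in\mathcal G$ be arbitrary, and let $k$ maximize $\Gamma_k$. Put
$$h=\mu_1\zeta_n,\qquad A=K\sqrt V,\qquad W=A\sum_{j\ne k}\chi_{j,A},\qquad f_0=p+W+\psi_h.$$
Take $M_k=m$ and $M_j=m\lceil V^{-w_j/2}\rceil$ for $j\ne k$. As $W$ does not depend on $x_k$, Lemma A.1(b) and $\|\psi_h\|_2^2\asymp V$ give $\|e_M\|_g^2\lesssim V$. By (6.11), $\lambda|M|\lesssim\mu_1^{-\Gamma_k}h^{w_k}V=o(V)$. In particular, $M\in\mathcal N$. Thus every $N\in\mathcal A_n$ satisfies
$$\|e_N\|_g^2+\lambda|N|\lesssim V.$$

For $j\ne k$, the function $z_j=P_Nf_0-p-(W-A\chi_{j,A})$ lies in $\mathcal P_{j,mN_j}$, and $\|z_j-A\chi_{j,A}\|_2\lesssim A/K$. Fix $K$ so large that $\int\chi_{j,A}z_j\ge A/4$. Since $\|z_j\|_2\lesssim A$, Lemma A.4 forces $N_j\gtrsim\ell_j(A)\asymp V^{-w_j/2}$. Consequently,
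$$N_k\lesssim\lambda^{-1}V^{1+(s-w_k)/2}=\mu_1^{\Gamma_k}h^{-w_k}.$$
For small $\mu_1$, this gives $mN_k\le\ell_k(h)$. For any $f\in S_N$, Lemma A.5 applied to $D^r(f-p-W)$ yields $\|D^rf-D^rf_0\|_\infty\gtrsim h^{1-\langle r\rangle}$. $\square$

**Proof of Theorem 4.4.** We make two observations, each valid for both the tied and the untied prior.

First, let $N\in\mathcal A_n$ and $h=h_N>0$. Let $M_j$ be the least multiple of $N_j$ that is at least $Kh^{-w_j}$, and put $\Delta=\|P_Mf_0-P_Nf_0\|_g$. For a large fixed $K$, Lemma A.2 gives $\Delta^2\gtrsim h^{2+s}$. If $M\in\mathcal N$, then (4.1) gives $\Delta^2\le b\lambda|M|+b\sqrt\lambda\Delta$. Hence
$$|M|\lesssim\prod_j\max(N_j,h^{-w_j}),\qquad\text{and}\qquad h^{2+s}\lesssim\lambda|M|\ \text{ if }M\in\mathcal N.\tag{6.14}$$

Second, in the spirit of the univariate lower bound of [5], take a single spike $f_0=\psi_t$ with $t=\mu_1\nu_n$. By Lemma A.1(a), for every $N$,
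$$\|P_Nf_0\|_g^2\le\kappa\|f_0\|_1\|P_Nf_0\|_\infty\lesssim t^{1+s}|N|^{1/2}\|P_Nf_0\|_g.$$
So $\|P_Nf_0\|_g^2\lesssim\mu_1^{2+2s}\lambda|N|$. Taking $M=(1,\dots,1)$ in (4.1) gives $a|N|\le C\mu_1^{1+s}|N|+b$. For small $\mu_1$, this and Lemma A.5 show that
$$|N|\lesssim1\quad\text{and}\quad h_N\gtrsim\nu_n\qquad\text{for all }N\in\mathcal A_n(\psi_t,g).\tag{6.15}$$

The lower bound of the theorem follows from (6.15). For the upper bound, suppose that $h=h_N\ge\nu_n$. For the tied prior, Lemma A.1(b) gives $N_j\lesssim h^{-w_j}$ for every $j$. The vector $M$ in (6.14) has equal coordinates and $|M|\lesssim h^{-s}\le\sqrt n$, so $M\in\mathcal N$. Thus $h^{2+2s}\lesssim\lambda$, and (6.5) finishes the proof. $\square$

**Proof of Theorem 4.5.** We may take $k=1$. The univariate Landau–Kolmogorov inequality, applied along lines, gives
$$\|\partial_1^rv\|_2\lesssim\delta_n^{1-rw_1}\qquad\text{whenever }\|v\|_2\lesssim\delta_n\text{ and }\|v\|_\alpha\lesssim1.\tag{6.16}$$
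For product densities, apply this to $e_N$ and use (6.13).

For general $g$, let $P_N^\circ$ be the Lebesgue projection onto $S_N$. Both $f-P_N^\circ f_0$ and $f_0-P_N^\circ f_0$ have $L_2$-norm at most $\|f-f_0\|_2\lesssim\delta_n$. Apply Lemma A.1(a) to the first, and Lemma A.1(c) and (6.16) to the second. Since $N_1\le|N|\lesssim\delta_n^{-s}$,
$$\|\partial_1^r(f-f_0)\|_2\lesssim N_1^r\delta_n+\delta_n^{1-rw_1}\lesssim\delta_n^{1-rs}.$$

For the lower bound, take the pair (6.6) and put $y=f-p$. By (4.2) and (6.7), $\|y-z\|_2^2\lesssim A^2/\log n+\lambda=o(A^2)$. Hence $\|y\|_2\lesssim A$, and $\int\vartheta y\gtrsim A$ by (6.9).

Let $v$ be the $L_2$-projection of $y$, in the variable $x_1$, onto piecewise polynomials of degree less than $r$ on $L=\lceil\mu_4\omega\rceil$ equal intervals. Poincaré's inequality gives $\|y-v\|_2\lesssim L^{-r}\|\partial_1^ry\|_2$. Together with (6.10), this yields
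$$A\lesssim\mu_4A+(\mu_4\omega)^{-r}\|\partial_1^ry\|_2.$$
For small $\mu_4$, we obtain $\|\partial_1^ry\|_2\gtrsim A\omega^r\asymp\delta_n^{1-rs}$. Finally, $f-f_0=y-u$, and $\|\partial_1^ru\|_2=o(\delta_n^{1-rs})$ by (6.16). $\square$

**Proof of Corollary 4.6.** For (b), let $U_n$ be the set of pairs in $\mathcal H\times\mathcal G_c$ such that $h_N>t_n\xi_n$ for every $N\in\mathcal A_n$. For fixed $n$, the set $\mathcal N$ is finite, and $h_N$ and both sides of (4.1) are continuous in $(f_0,g)$. Hence $U_n$ is open.

The splines $p$ used above are dense in $\mathcal H$ by Lemma A.1(e). The $C^1$ densities with $\kappa^{-1}<g_0<\kappa$ are dense in $\mathcal G_c$. For any such $(p,g_0)$ and any small $\tau$, the pair (6.6) lies in $U_n$ for all large $n$, at distance at most $\tau+o(1)$ from $(p,g_0)$. Thus $\bigcup_{n\ge n_0}U_n$ is open and dense for each $n_0$. By Baire's theorem, a generic pair lies in infinitely many $U_n$. Proposition 4.1 and (6.5) give (b).

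Part (a) follows in the same way from the lower bound for Theorem 4.3, with $g$ held fixed.

For (c), let $U_n$ be the set of pairs for which every $N$ and $f\in S_N$ satisfying (4.2) have $\|\partial_k^rf\|_2>\log n$. Its complement is closed, because bounded subsets of $S_N$ are relatively compact. When $rs>1$, the proof of Theorem 4.5 places the pair (6.6) in $U_n$ for all large $n$, after relabeling the coordinates so that $k=1$. We conclude as before. $\square$

**Proof of Theorem 5.1.** We work on the event (6.1)–(6.3), on which $N=\hat N\in\mathcal A_n$ and $\hat\sigma\asymp1$. At any $x$, the B-splines sum to one and at most $\prod_kq_k$ of them are nonzero, so $\|\mathbf b_N(x)\|\gtrsim1$. The posterior variance of $f(x)$ is therefore at least $c|N|/n$. Hence $R_{n,\gamma}\gtrsim\sqrt{|N|/n}$.

We next show that $h_N\lesssim(\lambda|N|)^{1/(2+2s)}$. Suppose that $h=h_N\ge(\lambda|N|)^{1/(2+2s)}$. The vector $M$ in (6.14) satisfies
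$$|M|\lesssim|N|h^{-s}\le\lambda^{-1}(\lambda|N|)^{(2+s)/(2+2s)},$$
so $M\in\mathcal N$ by (4.3). Then (6.14) gives $h^{2+2s}\lesssim\lambda|N|$, as claimed. Combining this with (6.4),
$$\|\tilde f-f_0\|_\infty\lesssim(\lambda|N|)^{1/(2+2s)}\le\nu_n|N|^{1/2}\lesssim\sqrt n\,\nu_nR_{n,\gamma}.$$
This proves (a).

For (b), take the spike in (6.15). The posterior of $\theta$ is then normal in a bounded dimension, with covariance $O(n^{-1})$. Hence $R_{n,\gamma}\lesssim n^{-1/2}$, whereas $\|\tilde f-f_0\|_\infty\ge h_N\gtrsim\nu_n$. $\square$

## Appendix

We use Lemma A.4 of [17], a multi-index version of a result of Demko, Moss and Smith [8]:

> If a symmetric matrix has fixed bandwidth and eigenvalues in $[ct,Ct]$, then its inverse has $\ell_\infty$ operator norm $O(t^{-1})$. $\qquad$ (A.1)

For a product density $g$, we have $P_N=P_{(1)}\cdots P_{(d)}$, where the commuting factor $P_{(k)}$ is the univariate projection acting on $x_k$. A circle marks the case $g=1$. We write $\mathcal P_{k,L}$ for the square-integrable functions that, for fixed values of the other variables, are polynomials in $x_k$ of degree less than $q_k$ on each of $L$ equal intervals. No continuity is required.

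The first lemma collects standard facts. For the stability statement in (b), see also Huang [11].

**Lemma A.1.**

*(a) Let $u=\mathbf b_N^T\theta$. Then $\|u\|_\infty\le\|\theta\|_\infty$ and $\|u\|_2^2\asymp\|\theta\|^2/|N|$. For $r\le\alpha$, the bound $\|D^ru\|\lesssim\|u\|\prod_kN_k^{r_k}$ holds in both $L_2$ and $L_\infty$. Moreover, $|u|\ge\|u\|_\infty/2$ on a set of measure at least $c/|N|$.*

*(b) The B-spline coefficients of $P_Nf$ are $O(\|f\|_\infty)$, and*
$$\|f-P_Nf\|_\infty\lesssim\inf_{u\in S_N}\|f-u\|_\infty\lesssim\sum_kN_k^{-\alpha_k}\|\partial_k^{\alpha_k}f\|_\infty.$$

*(c) If $g$ is a product density, then $\|P_Nf\|_\alpha\lesssim\|f\|_\alpha$.*

*(d) If $\langle r\rangle<1$ and $0<t\le1$, then $\|D^rf\|_\infty\lesssim t^{-\langle r\rangle}\|f\|_\infty+t^{1-\langle r\rangle}\|f\|_\alpha$.*

*(e) The splines $p\in\bigcup_mS_{(m,\dots,m)}$ with $\|p\|_\alpha<R$ are dense in $\mathcal H$ for the supremum metric.*

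*Proof.* (a) The first two bounds are the partition of unity and the stability of the B-spline basis [6, 14], applied in each variable. The derivative bound is Markov's inequality on each cell. Its first-order case shows that $|u|\ge\|u\|_\infty/2$ on a box with sides $c/N_k$ containing a maximizer of $|u|$.

(b) The matrix $\int\mathbf b_N\mathbf b_N^Tg$ is banded and has eigenvalues of order $|N|^{-1}$. The entries of $\int\mathbf b_Nfg$ are $O(\|f\|_\infty/|N|)$. So (A.1) bounds the coefficients. It follows that $P_N$ is bounded on $L_\infty$, which gives the first inequality. For the second, use
$$I-P_N^\circ=\sum_kP^\circ_{(1)}\cdots P^\circ_{(k-1)}(I-P^\circ_{(k)})\tag{A.2}$$
and the univariate approximation bound [6, Chapter XII]
$$\|f-P_{(k)}f\|_\infty\lesssim N_k^{-j}\|\partial_k^jf\|_\infty,\qquad j\le q_k.\tag{A.3}$$

(c) By (A.3), on each knot interval $P_{(k)}f$ is within $CN_k^{-\alpha_k}\|f\|_\alpha$ of a Taylor polynomial of $f$ in $x_k$ of degree $\alpha_k-1$. Markov's inequality gives $\|\partial_k^{\alpha_k}P_{(k)}f\|_\infty\lesssim\|f\|_\alpha$. The piecewise derivative is the weak derivative because $q_k>\alpha_k$. The other factors of $P_N$ are bounded on $L_\infty$ and commute with $\partial_k$.

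(d) Let $M^i_k$ be the least power of two that is at least $(2^i/t)^{w_k}$, and put $u_i=P^\circ_{M^i}f$. The spaces $S_{M^i}$ are nested, and $\|f-u_i\|_\infty\lesssim2^{-i}t\|f\|_\alpha$. Apply (a) to each term of $f=u_0+\sum_{i\ge0}(u_{i+1}-u_i)$.

(e) Dilation, mollification and multiplication by a constant slightly below one show that the smooth $f$ with $\|f\|_\alpha<R$ are dense. For such $f$ and $N=(m,\dots,m)$, the argument of (c) with Taylor degree $\alpha_k$ gives $\|\partial_k^{\alpha_k}(f-P^\circ_{(k)}f)\|_\infty=O(1/m)$. The other factors are uniformly bounded and converge to the identity on continuous functions. Hence $\|f-P_N^\circ f\|_\alpha\to0$. $\square$

**Lemma A.2.** *There is $c_0>0$ such that, for $f_0\in\mathcal H$ and every continuous $\varphi$ with $\|\varphi-f_0\|_\infty\le c_0h_N$,*
$$\inf_{u\in S_N}\|\varphi-u\|_g^2\gtrsim h_N^{2+s}.$$

*Proof.* Let $h=h_N\in(0,R]$. By (A.2), there is a $k$ for which $T=I-P^\circ_{(k)}$ satisfies $\|Tf_0\|_\infty\ge c_1h$. By (A.3), $N_k\lesssim h^{-w_k}$. Let $\Lambda$ be a uniform bound for the $L_\infty$ operator norm of $T$, and put $c_0=c_1/(8\Lambda)$.

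By Lemma A.1(b), we can choose $M_j\asymp h^{-w_j}$, with $N_k$ dividing $M_k$, and $v\in S_M$ with $\|f_0-v\|_\infty\le c_0h$. Then
$$Tv\in S_M,\qquad\|Tv\|_\infty\ge\tfrac78c_1h,\qquad\|Tv-T\varphi\|_\infty\le\tfrac14c_1h.$$
By Lemma A.1(a), $|T\varphi|\ge\frac3{16}c_1h$ on a set of measure at least $c/|M|\asymp h^s$. The operator $T$ is an $L_2$-contraction that annihilates $S_N$. Therefore $\|\varphi-u\|_2^2\ge\|T\varphi\|_2^2\gtrsim h^{2+s}$ for every $u\in S_N$. Finally, use $g\ge\kappa^{-1}$. $\square$

**Lemma A.3.** *Let $g$ be a product density, and let $N$ and $M$ agree outside a set $U$ of coordinates. Put $t=\sum_{j\in U}\min(N_j,M_j)^{-\alpha_j}$. Then*
$$\big|\|e_N\|_g^2-\|e_M\|_g^2\big|\lesssim t^2,\qquad\|e_N-e_M\|_g\lesssim t.$$

*Proof.* Let $\varphi=\prod_{j\notin U}P_{(j)}f_0$, which is the same function for $N$ and for $M$. The factors are commuting orthogonal projections, so
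$$\|e_N\|_g^2=\|f_0-\varphi\|_g^2+\|\varphi-P_Nf_0\|_g^2.$$
By (A.3), $\|\varphi-P_Nf_0\|_g\le\sum_{j\in U}\|f_0-P_{(j)}f_0\|_g\lesssim t$. The same two relations hold for $M$, and both claims follow. $\square$

**Lemma A.4.** *If $v\in\mathcal P_{k,L}$, $\omega>0$ and $\varphi\in C^1([0,1]^d)$, then*
$$\Big|\int\cos(\omega x_k)\,\varphi v\Big|\lesssim\frac L\omega\big(\|\varphi\|_\infty+\|\partial_k\varphi\|_\infty\big)\|v\|_2.$$

*Proof.* Fix the other variables. On each of the $L$ intervals $I$, the equivalence of norms on polynomials gives $\sup_I|v|+\int_I|\partial_kv|\lesssim L\int_I|v|$. Integrate by parts on each $I$, sum over the intervals, and integrate over the other variables. $\square$

**Lemma A.5.** *If $v\in\mathcal P_{k,L}$ and $L\le\ell_k(h)$, then $\|v-D^r\psi_h\|_\infty\gtrsim h^{1-\langle r\rangle}$.*

*Proof.* The open interval of length $1/\ell_k(h)$ centered at $1/2$ contains at most one breakpoint. So $v$ is a polynomial in $x_k$ on one of its two halves. Fix each $x_j$, $j\ne k$, so that $|\psi^{(r_j)}(\ell_j(h)(x_j-\frac12))|$ is maximal. The function $\psi^{(r_k)}$ is not a polynomial on either $(-\frac12,0)$ or $(0,\frac12)$. On each of these intervals it therefore has positive distance from the polynomials of degree less than $q_k$. Rescaling gives the lower bound $ch\prod_j\ell_j(h)^{r_j}\asymp h^{1-\langle r\rangle}$. $\square$
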